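# Stragglers Can Accelerate: The Optimal Speedup of Stale Model Averaging in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to use a straggler in federated learning is to average its outdated local model with the fresh ones. This rule is usually treated as a source of error that should be compensated. We ask whether it can instead be faster than training with no stragglers at all. Suppose the losses are $\mu$-strongly convex and $L$-smooth, their Hessian dissimilarity is $\delta$, and the averaged models are at most $D$ rounds old. We prove that the largest speedup, over all delay distributions and constant step sizes, is

$$\Theta\Big(\min\big\{D,\ \sqrt{L/\mu},\ (L/\delta)^{2/5}\big\}\Big).$$

An explicit cubic delay distribution attains it without any momentum term. Perfect compensation of the delayed gradients destroys the gain and can make convergence slower by a factor of order $D^2$.

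## 1 Introduction

A federated learning (FL) server trains a joint model on devices that differ both in their data and in their speed. Waiting for slow devices wastes time, and dropping them changes the objective. Hybrid Federated Learning (HFL) [1] therefore combines a synchronous kernel of fast devices with delayed models from stragglers.

The starting point of HFL is a weighted average of fresh and stale local models [1, Eq. (4)]. Its authors reject this rule and correct each stale gradient by a Taylor expansion. Their rate, $O(1/(t+\tau))$, formally improves with the delay $\tau$, although they do not claim that delay helps. This suggests a question about the rejected rule:

*Can stragglers make plain model averaging converge faster than it would with no stragglers, and if so, by how much on non-i.i.d. data?*

To our knowledge, the existing global guarantees for this rule use steps of order at most $1/L$ and deteriorate with the delay [2]. We show that delay can help, and we determine by how much. The contributions are as follows.

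- We give a delay distribution under which the rule tolerates steps of order $D^2/L$ and converges $\Omega(D)$ times faster than its synchronous version, provided $D\le\min\{\sqrt{L/\mu},(L/\delta)^{2/5}\}$.
- We prove a matching limit for every delay distribution and step size. In particular, the heterogeneity exponent $2/5$ is sharp, with no logarithmic gap.
- We show that ideal gradient compensation slows training by at least a constant times the mean delay, for every delay distribution.

**Paper organization.** Section 2 gives the background, Section 3 defines the update rules, and Section 4 states the results. In the supplementary material, Section A discusses related work and Section B contains the proofs.

## 2 Background

### 2.1 FL Objective

Finitely many devices hold losses $F_i$ on a Euclidean space, with weights $p_i\ge0$ that sum to one. The server minimizes $F=\sum_ip_iF_i$.

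| Symbol | Meaning |
|---|---|
| $w_t,\ w^\star$ | joint model at round $t$, minimizer of $F$ |
| $\tau_i,\ d_i=\tau_i+1$ | delay of device $i$, age of the model it used |
| $D$ | upper bound on the ages |
| $q_j=\sum_{i:d_i=j}p_i$ | delay law; $q_1$ is the weight of the synchronous kernel |
| $m=\sum_jjq_j$ | mean age |
| $\eta,\ \kappa=L/\mu$ | step size, condition number |

The symbol $\lesssim$ hides absolute constants only.

### 2.2 Design Motivation

Informally, averaging old models has two effects. It pulls the iterate backwards, which reduces the effective step from $\eta$ to $\eta/m$. It also damps the oscillation that makes large steps unstable. If the largest stable step grows like $m^2$, the second effect wins. Heterogeneous data interfere with this damping, because models of different ages then come from different losses.

## 3 Stale Model Averaging

### 3.1 Outline

With one local gradient step, the rule in [1, Eq. (4)] becomes

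$$w_t=\sum_ip_i\big(w_{t-d_i}-\eta\nabla F_i(w_{t-d_i})\big),\qquad t\ge1.\tag{1}$$

As in that equation, every device contributes in every round with a fixed lag. The starting models $w_{1-D},\dots,w_0$ are arbitrary. Without stragglers, (1) is gradient descent.

The correction in [1, Eq. (9)] keeps the stale model and estimates the current gradient. If the estimate is exact and the weights remain $p_i$, we obtain the *compensated rule*

$$w_t=\sum_ip_i\big(w_{t-d_i}-\eta\nabla F_i(w_{t-1})\big).\tag{2}$$

### 3.2 The Cubic Delay Law

For an integer $n\ge2$, the *cubic law of order $n$* is

$$q_j\ \propto\ (j+1)(n-j)(n+1-j),\qquad 1\le j\le n.$$

Its mean age is asymptotic to $2n/5$. Its kernel has weight of order $n^{-2}$, so almost all of the weight is on stragglers.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness and convexity).** Each $F_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa\ge2$.

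**Assumption 2 (Hessian dissimilarity).** Each map $\nabla F_i-\nabla F$ is $\delta$-Lipschitz, where $0\le\delta\le L$.

The local minimizers may be arbitrarily far apart, and the data may depend arbitrarily on the delays. We read $L/0$ as $\infty$ and write $W=\max_{-D<s\le0}\|w_s-w^\star\|$.

**Definition 1 (Speedup).** A rule with parameters $(q,\eta)$ *achieves speedup* $S>0$ if there is $C_*<\infty$ such that

$$\|w_t-w^\star\|\le C_*e^{-St/\kappa}\,W\qquad(t\ge0)$$

in every dimension, for all starting models and all device populations with delay law $q$ that satisfy Assumptions 1 and 2.

Without stragglers, the best constant step gives $S=\kappa\log\frac{\kappa+1}{\kappa-1}\in(2,2.2)$. Up to this constant, $S$ is the gain per round over synchronous training.

### 4.2 Optimization Analysis

**Theorem 1 (Acceleration by stragglers).** There are absolute constants $c_1,c,C,n_0>0$ with the following property. Let

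$$n_0\le n\le\min\{D,\sqrt\kappa,(L/\delta)^{2/5}\}.$$

Then rule (1), with the cubic law of order $n$ and $\eta=c_1n^2/L$, satisfies

$$\|w_t-w^\star\|\le C\kappa^2e^{-cnt/\kappa}\,W.$$

**Theorem 2 (Limit for every delay law).** If rule (1) achieves speedup $S$, then

$$S\lesssim\min\{m,\sqrt\kappa,(L/\delta)^{2/5}\}\qquad\text{and}\qquad S\,m\,q_1\le32.$$

**Corollary 1 (Optimal speedup).** The supremum of the speedups of rule (1), over all laws on $\{1,\dots,D\}$ and all $\eta>0$, is

$$\Theta\big(\min\{D,\sqrt\kappa,(L/\delta)^{2/5}\}\big).$$

For the lower bound in the corollary, apply Theorem 1 with the largest admissible $n$. If there is none, take $q_1=1$.

**Theorem 3 (Cost of compensation).** If rule (2) achieves speedup $S$, then $S\le32/m$.

**Discussion.** Stale averaging can reach Nesterov's rate $e^{-\Omega(t/\sqrt\kappa)}$ exactly when $D\gtrsim\sqrt\kappa$ and $\delta\lesssim\mu\kappa^{-1/4}$. At $\delta=\mu$, the best delay law needs order $\kappa^{3/5}$ rounds per digit of accuracy, against order $\kappa$ without stragglers.

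The shape of the law matters. If $q_j\le q_1$ for all $j$, as for uniform delays, then $m\ge\sum_{j\ge0}(1-jq_1)_+\ge1/(2q_1)$. Theorem 2 then gives $S\le64$.

In the setting of Theorem 1, the uncompensated rule has $S\gtrsim n$. The compensated rule has $S\lesssim1/n$, however its step is retuned.

## 5 Conclusion

Stale model averaging can be faster than synchronous averaging. Its best gain is set by the delay, the condition number and the $2/5$ power of $L/\delta$.

These results concern exact gradients, one local step, fixed delays and constant step sizes, and the absolute constants are not optimized. Theorem 2 is a worst-case statement over dimensions and starting models. It constrains rule (1) and does not apply to arbitrary server algorithms.

# Supplementary Material

## A Related Work

**Delayed optimization.** The closest analysis is by Mishchenko, Iutzeler and Malick [2, Theorem 3.2]. They average stale local models with $\eta\le2/(\mu+L)$ and obtain a contraction factor $1-\eta\mu$ per epoch. Their result allows arbitrary delays and needs no similarity. In our units it gives $S$ of order $1/D$, whereas Theorem 1 gives order $D$ in its regime. A common gradient delay $\tau$ costs a factor $\tau$ [3], and the rate constants certified for a recent accelerated delayed method also decay like $1/\tau$ [4]. Outer-product delay compensation is due to Zheng et al. [5].

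**Benefits of staleness.** Mitliagkas et al. [6] observed that random gradient staleness acts like momentum in expectation. Dmitrishin et al. [7] showed that a convex combination of $D$ delayed values of a map can locally stabilize a fixed point whose multiplier is negative and of size order $D^2$. That result is the linear precedent for our step size. Theorem 1 gives a global rate for nonquadratic losses that differ between delays.

**Proof techniques.** Section B.1 uses integral quadratic constraints and the homotopy argument of Megretski and Rantzer [8]; see also [9]. Section B.2 is a gain-margin argument in the style of Tannenbaum [10]. Lemma 4 adapts the duality between Zames–Falb multipliers and non-convergent orbits, due to Kharitenko and Scherer [11], to several losses. Related orbits are used for the heavy-ball method in [12, 13]. The logarithmic series in Lemma 5 is familiar from Spitzer's work on random walks.

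## B Convergence Analysis of Stale Model Averaging

Let $f_j$ be the weighted average of the losses of age $j$, and set $f_j=F$ if $q_j=0$. Then $F=\sum_jq_jf_j$, the $f_j$ satisfy both assumptions, and (1) reads

$$w_t=(\mathcal Tw)_t:=\sum_jq_j\big(w_{t-j}-\eta\nabla f_j(w_{t-j})\big).$$

Put $P(z)=\sum_jq_jz^j$. Integrals over circles use normalized arc length.

### B.1 Proof of Theorem 1

For the cubic law, define

$$Q=\frac{1-P}{1-z},\qquad H=\frac{n^2P}{Q},\qquad x=|1-z|,\qquad\sigma=x+\frac1n.$$

**Lemma 1.** There are absolute constants $c_0\in(0,0.01]$ and $C_0\ge1$ such that, for all large $n$ and $1\le|z|\le e^{c_0/n}$,

$$|Q|^{-1}\le C_0\sigma,\qquad|H|\le C_0/\sigma,\qquad\operatorname{Re}H+C_0x^2\ge c_0\Big(1+\frac1{n\sigma^2}\Big).$$

*Proof.* Let $b_j=(j+1)(n-j)(n+1-j)$ for $0\le j\le n$, and let $Z=\sum_{j=1}^nb_j\sim n^4/12$. Taking third differences gives

$$(1-z)^3\sum_{j=0}^nb_jz^j=b_0(1-z)-nzY,\qquad Y=4+2z^{n+1}-\frac6n\sum_{j=1}^nz^j.$$

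Hence

$$Z(1-z)P=b_0\Big(\frac1{1-z}-(1-z)\Big)-\frac{nzY}{(1-z)^2}.\tag{3}$$

*Case $x\ge A/n$, where $A$ is a large absolute constant.* We use the identities

$$\operatorname{Re}\frac1{1-z}=\frac12-\frac{|z|^2-1}{2x^2},\qquad-\frac z{(1-z)^2}=\frac1{x^2}\Big(1+\frac{|z|^2-1}{1-z}\Big).$$

Here $0\le|z|^2-1\le0.03/n$, $\operatorname{Re}(1-z)\le x^2/2$ and $|Y-4|\le2.05+18/A$. For large $A$, equation (3) therefore yields

$$\operatorname{Re}[Z(1-z)P]\ge\frac{b_0}2(1-x^2)+\frac n{x^2},\qquad|P|\lesssim(nx)^{-2}.$$

In particular $|P|\le1/2$ for large $A$, so $|Q|^{-1}\le2x$ and $|H|\lesssim1/x$. Moreover,

$$|H-n^2(1-z)P|=\frac{n^2x|P|^2}{|1-P|}\lesssim\frac1{Anx^2}.$$

All three claims follow once $A$ is large enough. Fix such an $A$.

*Case $x\le A/n$.* Write $z=1+\zeta/n$. Locally uniformly in $\zeta$,

$$P\to p(\zeta)=\int_0^112t(1-t)^2e^{\zeta t}\,dt,\qquad\frac Qn\to\frac{p(\zeta)-1}\zeta.$$

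The second limit has no zero on the imaginary axis. Indeed, it equals $2/5$ at $0$, and $|p(i\omega)|<1$ for real $\omega\ne0$. Thus $H/n\to\zeta p/(p-1)$ near the segment $[-iA,iA]$. This limit equals $5/2$ at $0$. At $\zeta=i\omega\neq0$, integration by parts shows that its real part is

$$\frac{\omega\operatorname{Im}p(i\omega)}{|p(i\omega)-1|^2}=\frac{24\,(2+\cos\omega-3\sin\omega/\omega)}{\omega^2\,|p(i\omega)-1|^2}>0.$$

Positivity holds because $\omega-3\sin\omega/(2+\cos\omega)$ vanishes at $0$ and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$.

On our annulus, $|\operatorname{Re}\zeta|\le2c_0+A^2/n$. For small $c_0$ and large $n$, compactness gives $|Q|\gtrsim n$, $|H|\lesssim n$ and $\operatorname{Re}H\gtrsim n$. Since $1/n\le\sigma\le(A+1)/n$, the claims follow. ∎

Normalize $w^\star=0$ and $F(0)=0$. We may assume $\nabla f_j(0)=0$ for all $j$, since these linear terms cancel in $\mathcal T$. Take $c_1\le1/(2C_0)$ and set

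$$\alpha=\frac\eta{n^2}=\frac{c_1}L,\qquad\varepsilon=\frac{c_0}{8C_0},\qquad\beta=\varepsilon\mu\alpha n,\qquad R=\sqrt{1+\beta}.$$

Since $n^2\le\kappa$, we have $\eta\mu\le1$, $\beta n\le\varepsilon$ and $R\le e^{c_0/n}$. Let $X$ be the space of sequences that vanish for $t\le-n$ and satisfy $\|w\|_R^2=\sum_tR^{2t}\|w_t\|^2<\infty$.

**Lemma 2.** If $c_1$ is a small enough absolute constant, then every $w\in X$ satisfies $\|w\|_R\le\Gamma\|w-\mathcal Tw\|_R$, where $\Gamma\lesssim\kappa/\sqrt n$ does not depend on the losses.

*Proof.* Define

$$u=w-\mathcal Tw,\quad g_t=\nabla F(w_t),\quad v_t=w_t-w_{t-1},\quad e_t=\sum_jq_j(\nabla f_j-\nabla F)(w_{t-j}),$$

and let $\phi=u-\eta e$. Write $\hat w(z)=\sum_tw_tz^t$ on $|z|=R$, and similarly for the other sequences. The definition of $u$ gives

$$\hat v=-\alpha H\hat g+\hat\phi/Q.\tag{4}$$

Smoothness and strong convexity give

$$F(w_t)-F(w_{t-1})\le\langle g_t,v_t\rangle-\frac{\|g_t-g_{t-1}\|^2}{2L},\qquad F(w_t)\le\langle g_t,w_t\rangle-\frac\mu2\|w_t\|^2.$$

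Add $\beta$ times the second inequality to the first, and sum with weights $R^{2t}$. The function values cancel. By Parseval's identity,

$$0\le\int\Big(\operatorname{Re}\langle\hat g,\hat v\rangle-\frac{x^2}{2L}\|\hat g\|^2+\beta\|\hat g\|\|\hat w\|-\frac{\beta\mu}2\|\hat w\|^2\Big).\tag{5}$$

Put

$$\Omega=\alpha\Big(1+\frac1{n\sigma^2}\Big)\|\hat g\|^2,\qquad V=\frac{\|\hat v\|^2}{\alpha n},\qquad\Xi=\frac{\sigma^2\|\hat\phi\|^2}\alpha.$$

Lemma 1 and (4) give $V\le2C_0^2(\Omega+\Xi)$ and

$$\operatorname{Re}\langle\hat g,\hat v\rangle-\frac{x^2}{2L}\|\hat g\|^2\le-c_0\Omega+C_0\sqrt{\Omega\Xi}\le-\frac{c_0}2\Omega+\frac{C_0^2}{2c_0}\Xi.$$

Since $\sigma^2\|\hat w\|^2\le2\|\hat v\|^2+2\|\hat w\|^2/n^2$, we also have

$$\beta\|\hat g\|\|\hat w\|\le\frac{c_0}4\Omega+\frac{\beta^2n\sigma^2}{c_0\alpha}\|\hat w\|^2\le\frac{c_0}4\Omega+\frac{c_0}{32C_0^2}V+\frac{\beta\mu}4\|\hat w\|^2.$$

Substitute these bounds into (5) and use $\Omega\ge V/(2C_0^2)-\Xi$. With a constant independent of $c_1$,

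$$\int V+\beta\mu\|w\|_R^2\lesssim\int\Xi.\tag{6}$$

It remains to bound the heterogeneity error. Assumption 2 and the identity $\sum_jq_j(\nabla f_j-\nabla F)\equiv0$ give

$$\|e_t-e_{t-1}\|\le\delta\sum_jq_j\|v_{t-j}\|,\qquad\|e_t\|\le\delta\sum_jq_j\|w_{t-j}-w_t\|\le\delta\sum_{i=0}^{n-1}\|v_{t-i}\|.$$

Because $R^n\le2$, it follows that $\int\sigma^2\|\hat e\|^2\lesssim\delta^2\|v\|_R^2$. Hence, again with a constant independent of $c_1$,

$$\int\Xi\lesssim\frac{\|u\|_R^2}\alpha+\eta^2\delta^2n\int V.$$

Now $\eta^2\delta^2n=c_1^2n^5(\delta/L)^2\le c_1^2$. For small $c_1$, the last term is absorbed into the left side of (6). We conclude that $\|w\|_R^2\lesssim\|u\|_R^2/(\alpha\beta\mu)\lesssim\kappa^2\|u\|_R^2/n$. ∎

*Proof of Theorem 1.* We first show that trajectories belong to $X$. Enlarge $n_0$ so that $\eta L\ge1$. For $\theta\in[0,1]$, the operator $\theta\mathcal T$ corresponds to the losses $\theta f_j+(1-\theta)\|\cdot\|^2/(2\eta)$. These satisfy both assumptions, so Lemma 2 applies to $\theta\mathcal T$. Also, $\mathcal T$ is strictly causal, and $\|\mathcal Tw\|_R\le\Lambda\|w\|_R$ for some finite $\Lambda>0$.

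Call $\theta$ *good* if, for every $u\in X$, the recursively defined solution of $w=\theta\mathcal Tw+u$ lies in $X$. Clearly $0$ is good. Suppose that $\theta$ is good, that $|\theta'-\theta|\le1/(2\Gamma\Lambda)$, and that $w=\theta'\mathcal Tw+u$. Let $\Pi$ truncate a sequence after some finite time. Up to that time, $w$ agrees with the solution for $\theta$ with input $u+(\theta'-\theta)\Pi\mathcal Tw$. Lemma 2 gives

$$\|\Pi w\|_R\le\Gamma\|u\|_R+\tfrac12\|\Pi w\|_R.$$

Thus $w\in X$, and $\theta'$ is good. After finitely many such steps, $1$ is good.

Now take a trajectory of (1) and set it to zero for $t\le-n$. Its residual $u$ is supported on $-n<t\le0$, where $\|u_t\|\le(2+\eta L)W\le2\kappa W$. Therefore

$$R^t\|w_t\|\le\Gamma\|u\|_R\lesssim\kappa^2W.$$

Finally, $\log R\ge\beta/4=\varepsilon c_1n/(4\kappa)$. ∎

### B.2 Limits from Quadratic Losses

Suppose that rule (1) or rule (2) achieves speedup $S$. Set $\rho=S/\kappa$, $k_0=\eta\mu$ and $K=\eta L$. From now on, $R=e^\rho$. Let

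$$\chi_k=1-P+kU,$$

where $U=P$ for rule (1) and $U(z)=z$ for rule (2).

Give every device the loss $k|w|^2/(2\eta)$ on $\mathbb C=\mathbb R^2$. Each zero $z$ of $\chi_k$ yields a trajectory $w_t=z^{-t}$. Hence $\chi_k$ has no zero in $|z|<R$ for any $k\in[k_0,K]$.

Since $\chi_k$ is affine in $k$, the function $G=\chi_K/\chi_{k_0}$ is analytic in this disk and omits $(-\infty,0]$. It satisfies $G(0)=1$ and $G(1)=\kappa$. The Schwarz–Pick lemma, applied to $\sqrt G$, gives

$$\Big|\frac{G'(x)}{G(x)}\Big|\le\frac{4R}{R^2-x^2}\le\min\Big\{\frac2\rho,\frac4{1-x^2}\Big\},\qquad0\le x\le1.\tag{7}$$

We have $G'(1)/G(1)=m(1/k_0-1/K)\ge m/(2k_0)$ and $G'(0)=(K-k_0)U'(0)\ge KU'(0)/2$. Thus

$$\rho\le4k_0/m,\qquad KU'(0)\le8.\tag{8}$$

Together these give $S\,m\,U'(0)\le32$. **This proves Theorem 3 and the second claim of Theorem 2.**

In the rest of the paper we consider rule (1). Put $b=1+k_0$ and $J=K/b$. Choose $r\in(0,1)$ with $P(r)=1/(1+b)$, and let $s=1-r$. Then $\chi_k(r)/P(r)=b+k$.

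**Lemma 3.** We have $S\le16sJ$, $\ S^2\le2048J\le2048\kappa$, and $S\le256m$.

*Proof.* The value $G(r)=(b+K)/(b+k_0)$ lies between $J/2$ and $(1+\kappa)/2\le3\kappa/4$. Integrating (7) over $[0,r]$ gives $J\le8/s^2$. Integrating it over $[r,1]$ gives $\log(4/3)\le2s/\rho$, so $\rho\le8s$.

Convexity of $P$ gives $1/2\le1-P(r)\le ms$. By (8), $\rho\le8k_0s$. Hence $\rho\le8s\min\{1,k_0\}\le16sk_0/b$, which is the first claim. The others follow from $s^2J\le8$, $J\le\kappa$ and $1/s\le2m$. ∎

### B.3 The Limit from Heterogeneous Losses

It remains to prove $S^5\lesssim(L/\delta)^2$ for $\delta>0$. A speedup remains valid when $\delta$ is decreased, so we may assume $\delta\le L/8$. By Lemma 3, we may also assume $J\ge4100$. Put

$$\mu'=\mu+\delta,\qquad\ell=L-\mu-2\delta\ge L/4.$$

We use the following case of the interpolation theorem of Taylor, Hendrickx and Glineur [14]. Suppose finitely many pairs $(x_i,g_i)$ satisfy

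$$\langle g_i,x_j-x_i\rangle+\frac1{2\lambda}\|g_i-g_j\|^2\le0\quad\text{for all }i,j.\tag{9}$$

Then some convex $\lambda$-smooth function has gradient $g_i$ at $x_i$ for every $i$.

A *mode* is a tuple $(z,\gamma,h_1,\dots,h_D)$ of complex numbers with

$$|z|=1,\qquad\sum_jq_jh_j=0,\qquad\sum_jq_jz^j\big(1-\eta(\mu'+\gamma+h_j)\big)=1.$$

It describes a rotation $w_t=z^{-t}$ that obeys (1) when $\nabla f_j(w_t)=(\mu'+\gamma+h_j)w_t$.

**Lemma 4.** There are finite sums

$$M(z)=\sum_{k\ne0}a_k(1-z^k),\qquad N_j(z)=\sum_{k\ne0}y_{jk}(1-z^k),$$

whose coefficients are nonnegative and not all zero, such that every mode satisfies

$$\operatorname{Re}(\bar\gamma M)-\frac{|\gamma|^2}\ell\operatorname{Re}M+\sum_j\Big[\Big(\frac\delta4-\frac{|h_j|^2}\delta\Big)\operatorname{Re}N_j+\operatorname{Im}h_j\operatorname{Im}N_j\Big]\le0.\tag{10}$$

*Proof.* Choose an integer $T\ge1$ with $\kappa C_*e^{-\rho T}<1$. For a mode and $0<|k|\le T+D$, write $u_k=1-z^k$ and

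$$A_k=\operatorname{Re}(\bar\gamma u_k)-\frac{|\gamma|^2}\ell\operatorname{Re}u_k,\qquad B_{jk}=\Big(\frac\delta4-\frac{|h_j|^2}\delta\Big)\operatorname{Re}u_k+\operatorname{Im}h_j\operatorname{Im}u_k.$$

We claim that no convex combination of the vectors $(A_k,B_{jk})$ has all entries positive. Separating their convex hull from the open positive orthant then gives (10).

Suppose such a combination exists, with weights $\nu_\iota>0$. Give each of its modes one complex coordinate, and set

$$w_t=(\sqrt{\nu_\iota}\,z_\iota^{-t})_\iota,\qquad-D<t\le T.$$

Let $\gamma$ and $h_j$ act coordinatewise. Since $|u_k|^2=2\operatorname{Re}u_k$, positivity of the averaged $A_k$ gives (9) for the pairs $(w_t,\gamma w_t)$ with $\lambda=\ell$. Positivity of the averaged $B_{jk}$ gives (9) for the pairs $(w_t,(\delta/2+h_j)w_t)$ with $\lambda=\delta$. Let $\Phi$ and $\Phi_j$ be the corresponding interpolants, and define

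$$F=\frac{\mu'}2\|\cdot\|^2+\Phi,\qquad f_j=F+\Phi_j-\sum_iq_i\Phi_i.$$

A difference of two convex $\delta$-smooth functions is $\delta$-smooth. So the $f_j$ satisfy both assumptions, and their weighted average is $F$. By the mode equations, $(w_t)$ obeys (1) up to time $T$.

The norm $\|\nabla F(w_t)\|$ does not depend on $t$. Therefore

$$\mu W\le\|\nabla F(w_T)\|\le LC_*e^{-\rho T}W.$$

By the choice of $T$, this forces $W=0$. The trajectory is then constant, so every $z_\iota$ equals $1$ and $A_1=0$. This is a contradiction. ∎

For a function $f$ on the unit circle, let $[f]$ be the exponential of the Poisson integral of $\log|f|$ at the point $r$. This geometric mean is multiplicative and monotone in $|f|$. If $f$ is analytic near the closed disk, then $[f]\ge|f(r)|$, with equality when $f$ has no zero in the open disk.

**Lemma 5.** Let $M$ have the form in Lemma 4, with $a=\sum_ka_k>0$. Let $G_1$ be analytic near the closed unit disk, real on the real axis, and omit $(-\infty,0]$, with $G_1(0)=1$. If $\operatorname{Re}(MG_1)\ge0$ almost everywhere on the circle, then $[MG_1]\le2a/s$.

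*Proof.* Write $M/a=1-\psi$, where $\psi$ has nonnegative Fourier coefficients that sum to one. For $0<\lambda<1$, the function

$$\log(1-\lambda\psi)=-\sum_{i\ge1}\frac{\lambda^i\psi^i}i$$

has nonpositive Fourier coefficients. Since $|1-\psi|/2\le|1-\lambda\psi|\le2$, dominated convergence applies as $\lambda\uparrow1$. So $\log(M/a)$ has Fourier coefficients $-x_k$, where the $x_k\ge0$ are bounded.

The sum of principal arguments $\vartheta=\arg M+\arg G_1$ satisfies $|\vartheta|<3\pi/2$ and $\cos\vartheta\ge0$ almost everywhere. Hence $|\vartheta|\le\pi/2$. Integrate $\vartheta(e^{i\omega})$ against the kernel

$$2\sum_{k\ge1}r^k\sin k\omega=\frac{2r\sin\omega}{1-2r\cos\omega+r^2},$$

whose mean absolute value is $\frac2\pi\log\frac{1+r}{1-r}$. This gives

$$\log G_1(r)-\sum_{k\ge1}(x_k-x_{-k})r^k\le\log\frac{1+r}{1-r}\le\log\frac2s.$$

Since every $x_k$ is nonnegative, the left side is at least

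$$\log G_1(r)-\sum_{k\in\mathbb Z}x_kr^{|k|}=\log\big([MG_1]/a\big).\qquad∎$$

*Completion of the proof of Theorem 2.* Take $M$ and $N_j$ from Lemma 4. Put $a=\sum_ka_k$, $y=\sum_{j,k}y_{jk}$ and $N=\sum_j\operatorname{Re}N_j$. On the circle:

- $\operatorname{Re}M$ takes values in $[0,2a]$ and has mean $a$;
- $N$ takes values in $[0,2y]$ and has mean $y$;
- $\sum_j|\operatorname{Im}N_j|\le y$.

We test (10) on two families of modes.

*Step 1: heterogeneous modes bound $y$ from below.* The argument of $G^{1/4}$ is at most $\pi/4$ in absolute value, so

$$\int|G|^{1/4}\le\sqrt2\int\operatorname{Re}G^{1/4}=\sqrt2.$$

By Markov's inequality, $|G|\le1024$ on a subset $E$ of the circle of measure at least $3/4$. On $E$, since $J\ge4100$,

$$|P|=\frac{|G-1|}{|K-1-G(k_0-1)|}\le\frac{1025}{K-1025b}\le\frac{2050}K\le\frac12.$$

For $z\in E$, choose

$$\gamma=\frac\ell2,\qquad h_j=\xi\big(\bar z^{\,j}-\overline{P(z)}\big),\qquad\xi=\frac{P(z)(1-\eta\mu'-\eta\ell/2)-1}{\eta(1-|P(z)|^2)}.$$

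This is a mode, and $|h_j|\le C_2/\eta$ for an absolute constant $C_2$. We have $\int_E\operatorname{Re}M\ge a/2$ and $\int_EN\ge y/2$. Integrating (10) over $E$ therefore gives

$$\frac{\ell a}8+\frac{\delta y}8\le y\Big(\frac{C_2^2}{\eta^2\delta}+\frac{C_2}\eta\Big).$$

Since $a$ and $y$ are not both zero, $y>0$. The same inequality then yields, in turn,

$$\eta\delta\lesssim1,\qquad y\gtrsim aL\eta^2\delta.\tag{11}$$

*Step 2: homogeneous modes bound $y$ from above.* Let $k_1=\eta\mu'$. By (11), $k_1\lesssim b$. Both $k_1$ and $k_1+\eta\ell$ lie in $[k_0,K]$. As in Section B.2, the function $G_1=\chi_{k_1+\eta\ell}/\chi_{k_1}$ is therefore analytic in $|z|<R$ and omits $(-\infty,0]$.

For $|z|=1$ with $P(z)\ne0$, take the mode with $h_j=0$ and $\gamma=-\chi_{k_1}/(\eta P)$. Since $1-\ell/\gamma=G_1$, inequality (10) becomes

$$\frac\delta4N\le\frac{|\gamma|^2}\ell\operatorname{Re}(MG_1).\tag{12}$$

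Since $y>0$, the left side is positive almost everywhere. Hence $a>0$, and Lemma 5 gives $[MG_1]\le2a/s$.

Next, $\chi_{k_1}$ has no zero in the disk, so

$$[\gamma]\le\frac{\chi_{k_1}(r)}{\eta P(r)}=\frac{b+k_1}\eta\lesssim\frac b\eta.$$

Also, $N=\frac12\sum_{j,k}y_{jk}|1-z^{|k|}|^2$ and $[1-z^{|k|}]=1-r^{|k|}\ge s$. Concavity of the logarithm gives $[N]\ge ys^2/2$. Taking geometric means in (12), we obtain

$$\delta\,y\,s^3\lesssim\frac{ab^2}{\eta^2L}.\tag{13}$$

*Step 3: combining the bounds.* Inequalities (11) and (13) give $K^4s^3/b^2\lesssim(L/\delta)^2$. Since $b\ge1$, it follows that $J^4s^3\lesssim(L/\delta)^2$. By Lemma 3,

$$S^5=S^3\cdot S^2\lesssim(sJ)^3J\lesssim(L/\delta)^2.\qquad∎$$
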